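\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Communicating the sum of three sources to three terminals over a two-connected acyclic network: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three sources in a directed acyclic network with unit capacity edges hold messages $X_1,X_2,X_3$, and three terminals each require $X_1+X_2+X_3$. Ramamoorthy and Langberg proved that a network code for this task exists, and can be found efficiently, when every source has two edge-disjoint paths to every terminal. We give a short proof with two cases. If some node is reached by all sources and reaches at least two terminals, the problem reduces to one with at most two terminals. Otherwise, sending half a unit of flow along each of the given paths reduces it to ordinary multicast. The construction is deterministic, takes linear time, and works over every finite field with at least three elements. A brief supplement recovers the strengthening of Shenvi and Dey that additions and subtractions suffice, over any abelian group.
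\end{abstract}

\begin{IEEEkeywords}
network coding, sum-networks, function computation, multicast, network flow.
\end{IEEEkeywords}

\section{Introduction}

We study the computation of a sum over a directed acyclic network. Each source holds an element of a finite field, each edge can carry one such element, and every terminal must learn the sum of the source messages. The question is how many edge-disjoint paths from each source to each terminal guarantee that this can be done.

One path is enough when there are two sources or two terminals \cite{R08}. For three sources and three terminals, Ramamoorthy and Langberg \cite{RL13} showed that one path is not enough, but two are. The sufficiency of two paths is their main theorem \cite[Theorem~3]{RL13}, and the proofs of it known to us require long structural analyses.

The multicast theorem does not apply directly to this problem, since a terminal with two incoming edges cannot receive three messages. Our observation is that, apart from one easy case, it does apply if each terminal is replaced by the \emph{set of nodes that reach only that terminal}. Three independent combinations of the messages can be delivered to each of these sets, and the sum can then be formed inside the set.

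\subsection{Main Contributions}
Let $G=(V,E)$ be a directed acyclic network with unit capacity edges, three sources and three terminals. Assume that $G$ is \emph{two-connected}, by which we mean that each source has two edge-disjoint paths to each terminal.
\begin{itemize}
\item[i)] \emph{A two-case proof that the sum can be communicated.}\\
The proof (Theorem~\ref{thm:main}) works over any prescribed finite field with at least three elements, and finds a linear code deterministically in $O(|V|+|E|)$ operations. The only result it quotes is the integrality theorem for maximum flows.
\item[ii)] \emph{A short extension to all abelian groups.}\\
With one more case, we obtain a code that uses only additions and subtractions (Theorem~\ref{thm:group}). This covers the binary field. The existence of such a code was first proved by Shenvi and Dey \cite{SD10}.
\end{itemize}

Section~\ref{sec:back} reviews the earlier proofs and Section~\ref{sec:model} fixes the model. Section~\ref{sec:two} treats one or two terminals. The main theorem is proved in Sections~\ref{sec:main} and~\ref{sec:case2}. Section~\ref{sec:group} contains the extension, and Section~\ref{sec:disc} concludes.

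\section{Background and Related Work}
\label{sec:back}

Ahlswede et al.\ \cite{ACLY} determined the multicast capacity of a network, and linear codes attain it \cite{LYC,KM}. Jaggi et al.\ \cite{J05} construct such codes edge by edge, keeping the symbols on the paths to each receiver linearly independent. For sums, Ramamoorthy \cite{R08} settled the cases of two sources and of two terminals. Rai and Dey \cite{RD12} showed that reversing a sum-network preserves linear solvability, which makes these two cases equivalent.

Langberg and Ramamoorthy first proved the two-path theorem in \cite{LR09}, and simplified the proof in \cite{LR10,RL13}. The simplified proof transforms the graph so that internal nodes have degree at most three, and then distinguishes four cases. The last case is subdivided by the number of distinct source-terminal labels that occur, and further by the degree sequence of an auxiliary bipartite graph. Some branches use explicit codes in odd characteristic, while another uses a random code over a large field of characteristic two.

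Shenvi and Dey \cite{SD10} characterized the solvable networks with three sources and three terminals. The two-connected case follows from their Lemmas~2 and~3. The proof of the latter builds on the easy cases of Langberg and Ramamoorthy and on codes for the double unicast problem, and proceeds by a nested case analysis of how paths intersect. Song et al.\ \cite{S14,S15} obtained another characterization by decomposing the network into regions and studying partitions of the region graph. These characterizations give more information than the two-path theorem, and we do not reprove them.

Several of our ingredients come from these works, although we prove each of them here. Classifying nodes by the sources and terminals they are connected to, disposing of our Case~1 first, and decoding on edges that lead to a single terminal are all ideas from \cite{RL13}. Our Case~2 is a version, for nodes, of the terminal-separability condition of \cite{S14}, where it is also noted that failure of the condition reduces the number of terminals. Lemma~\ref{lem:two} is the two-terminal theorem of \cite{R08}, and its proof amounts to the greedy code of \cite{RL13} reversed as in \cite{RD12}. Lemma~\ref{lem:code} is the construction of \cite{J05}, specialized to our setting.

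The step that is new, to our knowledge, is Lemma~\ref{lem:flow} and the reduction to multicast that it permits. It removes the need for the degree reduction, the source-terminal labels, the auxiliary graph and the random coding in \cite{RL13}, and it requires no analysis of path intersections or regions.

\section{Network coding model}
\label{sec:model}

We use the model of \cite{RL13}. The network is a finite directed acyclic graph $G=(V,E)$, possibly with parallel edges. The sources $s_1,s_2,s_3$ have no incoming edges, and the terminals $t_1,t_2,t_3$ have no outgoing edges. A node $u$ \emph{reaches} a node $w$ if there is a directed path, possibly of length zero, from $u$ to $w$.

Source $s_i$ holds a message $X_i$ from a finite field $F$, and each terminal must compute
\[
\sigma=X_1+X_2+X_3
\]
for all values of the messages. In a \emph{linear code}, each edge carries one linear combination of the symbols that its tail holds or receives. Edges that we do not mention carry $0$. We regard symbols as linear forms in $X_1,X_2,X_3$, so that we can speak of their span and linear independence. A symbol available at a node $u$ can involve $X_i$ only if $s_i$ reaches $u$.

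We use the integrality theorem \cite{FF} in the following form. If a directed graph with unit capacities has a real-valued flow of integer value $k$ from one node to another, then it has $k$ edge-disjoint paths between these nodes. The paths can be found with $k$ augmenting-path searches, each taking linear time.

\section{Networks with one or two terminals}
\label{sec:two}

With at most two destinations, it is enough for each node to add what it has and pass on the total.

\begin{lemma}
\label{lem:two}
Let $D$ be a set of one or two nodes of a directed acyclic graph, such that no node of $D$ reaches another. Suppose that symbols $Z_1,\dots,Z_r$ are held by nodes, not necessarily distinct, each of which reaches every node of $D$. Then $Z_1+\dots+Z_r$ can be delivered to every node of $D$, using only additions and only edges whose head reaches a node of $D$.
\end{lemma}

\begin{IEEEproof}
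Let $R(u)$ be the set of nodes of $D$ that $u$ reaches. Suppose that $u\notin D$ and $R(u)\neq\emptyset$. Then $R(u)$ is the union of the sets $R(w)$ over the edges $u\to w$. Since $|R(u)|\le 2$, we can mark one or two of these edges so that their sets $R(w)$ partition $R(u)$. Do this for every such $u$. By induction in reverse topological order, each node $u$ has exactly one path of marked edges to each node of $R(u)$.

Let every node add the symbols $Z_k$ that it holds to the symbols that it receives on marked edges, and send the total on its marked outgoing edges. The total at $d\in D$ counts $Z_k$ once for each marked path from its holder to $d$, hence exactly once.
\end{IEEEproof}

\section{Case of three sources and three terminals}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Suppose that a directed acyclic network $G=(V,E)$ with unit capacity edges has three sources and three terminals, and that each source has two edge-disjoint paths to each terminal. Let $F$ be any finite field with $|F|\ge3$. Then some linear code over $F$ delivers $X_1+X_2+X_3$ to all three terminals. Such a code can be found deterministically with $O(|V|+|E|)$ elementary steps and field operations.
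\end{theorem}

\begin{remark}
In \cite{RL13} the designer of the code may choose the field, so Theorem~\ref{thm:main} contains \cite[Theorem~3]{RL13} in full. The restriction $|F|\ge 3$ is removed in Section~\ref{sec:group}.
\end{remark}

The proof separates the part of the network that serves several terminals from the parts that serve only one. It then asks whether all three sources meet in the first part.

\subsection{Graph decomposition}

\begin{definition}
A node is \emph{shared} if it reaches at least two terminals. Let $E_0$ be the set of edges whose tail is shared. The \emph{private set} $U_j$ consists of the nodes that reach $t_j$ and no other terminal.
\end{definition}

The sources are shared, the private sets are disjoint, and $t_j\in U_j$. A node that reaches $t_j$ is either shared or in $U_j$. A path from a node of $U_j$ to $t_j$ stays inside $U_j$.

\subsection{Case analysis}

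\subsubsection{Case 1}
Some shared node $v$ is reached by all three sources.

Let $D$ consist of $v$ and the terminal, if there is one, that $v$ does not reach. No node of $D$ reaches another, and every source reaches every node of $D$. So Lemma~\ref{lem:two} delivers $\sigma$ to the nodes of $D$.

This code uses no edge whose tail is reached by $v$. Indeed, the head of such an edge does not reach $v$, since $G$ is acyclic, and it does not reach a terminal that $v$ fails to reach. We may therefore forward $\sigma$ from $v$ along all of these edges, which serves the remaining terminals.

\subsubsection{Case 2}
Every shared node is reached by at most two sources.

Here we multicast over $E_0$ to the three private sets, as described next.

\section{Analysis of Case 2}
\label{sec:case2}

The following lemma is the only place where the second path from a source to a terminal is needed.

\begin{lemma}
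\label{lem:flow}
In Case~2, for each $j$ there are three edge-disjoint paths $P_{1j},P_{2j},P_{3j}$ with all edges in $E_0$, such that $P_{ij}$ leads from $s_i$ to a node of $U_j$.
\end{lemma}

\begin{IEEEproof}
Take two edge-disjoint paths from each source to $t_j$, and stop each at its first node in $U_j$. All edges of these six paths are in $E_0$. Send half a unit of flow along each path. The tail of an edge of $E_0$ is reached by at most two sources, and each source uses the edge at most once. Hence no edge carries more than one unit.

In the graph $(V,E_0)$, merge $U_j$ into a single sink, and add a new node with one unit capacity edge to each source. We have just exhibited a flow of value $3$ from the new node to the sink. By integrality there are three edge-disjoint paths between them, and these must start with the three new edges.
\end{IEEEproof}

Fix these nine paths. Paths with different values of $j$ may overlap, and the usual multicast construction resolves the overlaps.

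\begin{lemma}
\label{lem:code}
In Case~2, if $|F|\ge3$, there is a linear code on $E_0$ such that for each $j$ the last edges of $P_{1j},P_{2j},P_{3j}$ carry linearly independent symbols.
\end{lemma}

\begin{IEEEproof}
Fix $\lambda\in F\setminus\{0,1\}$. We assign symbols to the edges of the nine paths in topological order of their tails. The \emph{front} of $P_{ij}$ is the symbol on its most recently assigned edge, or $X_i$ if there is none yet. We maintain the invariant that, for each $j$, the fronts of $P_{1j},P_{2j},P_{3j}$ are independent. This holds at the start.

Let $e$ be the next edge and $u$ its tail. The fronts of all paths through $e$ are available at $u$. If they are proportional to one another, send one of them on $e$, which preserves the invariant. Otherwise, since at most two sources reach $u$, these fronts span $W=\langle X_a,X_b\rangle$ for some $a\ne b$. Then $u$ can send any of the four pairwise independent symbols
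\begin{equation}
\label{eq:four}
X_a,\qquad X_b,\qquad X_a+X_b,\qquad X_a+\lambda X_b .
\end{equation}

For each $j$, at most one path $P_{ij}$ contains $e$. If one does, the invariant for $j$ requires only that the new symbol avoid the span $H_j$ of the other two fronts for $j$. The current front of $P_{ij}$ lies in $W\setminus H_j$, so $W\cap H_j$ has dimension at most one. Thus each of the three terminals excludes at most one of the four symbols in \eqref{eq:four}. Send a symbol that is not excluded.
\end{IEEEproof}

\begin{IEEEproof}[Completion of the proof of Theorem~\ref{thm:main}]
Let $Y_{ij}$ be the symbol on the last edge of $P_{ij}$. By Lemma~\ref{lem:code}, for each $j$ there are $c_{ij}\in F$ with
\begin{equation}
\label{eq:decode}
\sigma=c_{1j}Y_{1j}+c_{2j}Y_{2j}+c_{3j}Y_{3j}.
\end{equation}
The last node of $P_{ij}$ lies in $U_j$ and can compute $c_{ij}Y_{ij}$. Lemma~\ref{lem:two}, applied to the subgraph induced by $U_j$ with $D=\{t_j\}$, delivers $\sigma$ to $t_j$. These three subgraphs are disjoint and contain no edge of $E_0$, so no edge is assigned two symbols. This settles Case~2.

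As for the running time, six graph searches determine which sources reach each node and which terminals it reaches. Each use of Lemma~\ref{lem:two} takes linear time, and Lemma~\ref{lem:flow} takes three augmentations per terminal. Lemma~\ref{lem:code} takes a bounded number of operations per edge, and \eqref{eq:decode} is a $3\times3$ linear system.
\end{IEEEproof}

\section{Case of an arbitrary abelian group}
\label{sec:group}

This section is not needed for Theorem~\ref{thm:main}. It shows that the same method gives the stronger form of the result found in \cite{SD10}.

\begin{theorem}
\label{thm:group}
Let $G$ be as in Theorem~\ref{thm:main}. There is a code in which nodes combine symbols only with coefficients $0$, $1$ and $-1$, and which delivers $X_1+X_2+X_3$ to all terminals for messages in any abelian group. It can be found deterministically in $O(|V|+|E|)$ steps.
\end{theorem}

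\begin{IEEEproof}
The code for Case~1 already uses only additions. We assume Case~2 and divide it in two.

\emph{(a) Some node $v$ is reached by two sources and reaches all three terminals.} We follow the greedy argument of \cite{RL13}. Say that $s_1$ and $s_2$ reach $v$, so that $s_3$ does not. Lemma~\ref{lem:two} delivers $X_1+X_2$ to $v$ over edges whose head reaches $v$. The tail of such an edge is reached by neither $v$ nor $s_3$.

Now let a node send $X_1+X_2$ on its outgoing edges if it is reached by $v$ but not $s_3$, send $X_3$ if it is reached by $s_3$ but not $v$, and send $\sigma$ if it is reached by both. The nodes $v$ and $s_3$ can do so. Any other node of these three kinds either has an in-neighbor of its own kind, or is of the third kind and has in-neighbors of the first two kinds. So each can compute its symbol. The terminals are of the third kind and obtain $\sigma$.

\emph{(b) There is no such node.} Run the construction of Lemma~\ref{lem:code} over $GF(2)$, using only the first three symbols in \eqref{eq:four}. Whenever a choice among them is needed, $u$ is reached by two sources and hence reaches at most two terminals. So at most two symbols are excluded, and the construction succeeds.

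Every assigned symbol has the form $X_a$ or $X_a+X_b$. Read these expressions over the integers. They still form a valid code, because each edge either repeats a front, or carries one of $X_a,X_b,X_a+X_b$ while the other two are available at its tail. In the second situation one addition or subtraction suffices.

It remains to satisfy \eqref{eq:decode} over the integers with $c_{ij}\in\{0,1,-1\}$. The symbols $Y_{1j},Y_{2j},Y_{3j}$ are independent over $GF(2)$, whereas the three sums of two messages are not. So one of them is a single message, say $X_1$. If another is $X_2+X_3$, add the two. Otherwise the remaining two are $X_2+\epsilon X_1$ and $X_3+\delta X_1$ with $\epsilon,\delta\in\{0,1\}$, and
\[
\sigma=(X_2+\epsilon X_1)+(X_3+\delta X_1)+(1-\epsilon-\delta)X_1 .
\]
Lemma~\ref{lem:two} now completes the code inside each $U_j$ as before.

All identities used hold over the integers, and therefore in every abelian group. Each step again takes linear time.
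\end{IEEEproof}

\section{Discussion and Future Work}
\label{sec:disc}

The proof explains why two paths suffice for three sources and three terminals. Outside the easy case, at most two sources compete for any edge leaving a shared node, and two paths allow each source to ask for only half of that edge.

We mention two directions that the argument leaves untreated.
\begin{itemize}
\item \emph{More sources and terminals.} Suppose that each source has $k$ edge-disjoint paths to each terminal, and that each shared node is reached by at most $k$ sources. The proof of Lemma~\ref{lem:flow}, with $1/k$ in place of $1/2$, then gives edge-disjoint paths from all the sources to each private set. Case~1 does not extend in the same way, since with four terminals the set $D$ may have three nodes.
\item \emph{Exact conditions.} The two-path condition is not necessary for solvability. It would be interesting to know whether flows into the private sets also lead to a short proof of the characterizations in \cite{SD10,S14,S15}.
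\end{itemize}

\end{document}
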